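# A Short Proof of the Exact Rate Memory Tradeoff for Small Caches with Coded Placement

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the $(N,K)$ cache network of Maddah-Ali and Niesen, with $N$ files, $K$ users, cache size $M$ and rate $R$. Vijith Kumar, Rai and Jacob proved that $K(N-1)M+KR\ge KN-1$ when $\lceil\frac{K+1}{2}\rceil\le N\le K$. For $N\ge2$ in this range, their bound shows that the scheme of Gómez-Vilardebó is optimal for $M\in[\frac1K,\frac{N}{K(N-1)}]$. We give a short proof of this theorem. It adds up two elementary inequalities for one $K\times K$ matrix of conditional entropies, and it needs no reduction to symmetric schemes. The same two inequalities give the bound of those authors for $2\le N<\lceil\frac{K+1}{2}\rceil$, and improve it when $N\ge3$, $K\ge2N+1$ and $M>\frac1K$.

## I. Introduction

Caching reduces peak traffic by storing data near the users before their requests are known. Maddah-Ali and Niesen [1] showed that coding increases this saving, and proposed the $(N,K)$ cache network as a model. A server holds independent files $W_1,\dots,W_N$, each consisting of $F$ uniform bits, and has an error-free broadcast link to users $U_1,\dots,U_K$. In the placement phase, user $U_j$ stores a function $Z_j$ of the files, of at most $MF$ bits. In the delivery phase, a demand $\mathbf d=(W_{d_1},\dots,W_{d_K})$ is announced, and the server broadcasts a function $X_{\mathbf d}$ of the files, of at most $RF$ bits. User $U_j$ must recover $W_{d_j}$ from $Z_j$ and $X_{\mathbf d}$.

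As in [4], we take $N\le K$ and require delivery for the set $\mathbf D$ of demands that contain every file. The pair $(M,R)$ is *achievable* if such a scheme exists, or if it is a limit of pairs for which one exists. The exact rate memory tradeoff $R^*(M)$ is the least $R$ for which $(M,R)$ is achievable. With entropy measured in units of $F$ bits, every scheme satisfies

$$H(Z_j)\le M,\qquad H(X_{\mathbf d})\le R, \tag{1}$$

$$H(W_{d_j}\mid Z_j,X_{\mathbf d})=0, \tag{2}$$

$$H(Z_j,X_{\mathbf d}\mid W_1,\dots,W_N)=0. \tag{3}$$

Table I lists the results on small caches that concern us.

| Work | Cache size $M$ | Optimal rate | Condition |
|---|---|---|---|
| Chen et al. [2], with the bound of [1] | $[0,\frac1K]$ | $N-NM$ | $N\le K$ |
| Gómez-Vilardebó [3], with the bound of [6] | $[\frac1K,\frac{N}{K(N-1)}]$ | $\frac{KN-1}{K}-(N-1)M$ | $2\le N=K$ |
| Vijith Kumar et al. [4] | $[\frac1K,\frac{N}{K(N-1)}]$ | $\frac{KN-1}{K}-(N-1)M$ | $2\le N\le K\le 2N-1$ |
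| Tuninetti [9] | $[\frac1K,\frac{N}{K(N-1)}]$ | $\frac{KN-1}{K}-(N-1)M$ | $2\le N\le K$, row-wise placement only |

*Table I: Earlier results for small caches.*

Our subject is the third row, which is the main theorem of [4]. The proof there restricts attention to symmetric schemes, using a result of Tian [5]. It then carries four families of user sets through a chain of submodularity inequalities, with the help of telescoping lemmas. We know of no other proof of the general statement. The recent converse in [9] assumes that different caches depend on disjoint parts of the files, so it does not cover arbitrary placements.

This paper makes two contributions.

- For $\lceil\frac{K+1}{2}\rceil\le N\le K$, we prove the lower bound of [4] directly from (1)–(3), using only the chain rule and the fact that conditioning does not increase entropy. The whole converse consists of Lemmas 3 and 4 and the two-step proof of Theorem 1.
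- For $2\le N<\lceil\frac{K+1}{2}\rceil$, the same lemmas give the second lower bound of [4]. They give a strictly better bound when $N\ge3$, $K\ge2N+1$ and $M>\frac1K$.

From [4] we keep the ideas of using cyclic shifts of one demand, of singling out the last file, and of telescoping over the caches. The first step of Lemma 3 splits a decoded file off a conditional entropy. This step is standard, and with cache and broadcast exchanged it underlies the strengthened cut set bounds of [7], [8]. The simplification comes from keeping one remainder term for each cache, and then cancelling all these terms by running the chain rule through the users in both directions.

We write $[L]=\{1,\dots,L\}$, $W_{[L]}=(W_1,\dots,W_L)$ and $Z_{[L]}=(Z_1,\dots,Z_L)$.

## II. Example Networks

We first illustrate the argument on the two examples of [4]. Section III does not depend on them.

### A. Case I: The $(3,4)$ cache network

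**Lemma 1.** *Every achievable pair of the $(3,4)$ cache network satisfies $8M+4R\ge11$.*

*Proof.* Call the files $A,B,C$, and let $X_1,\dots,X_4$ be the broadcasts for the demands

$$(C,A,B,A),\quad(A,C,A,B),\quad(B,A,C,A),\quad(A,B,A,C).$$

Put $c_{jk}=H(Z_j\mid A,B,X_k)$. Let $\Delta$ be the sum of the diagonal entries of this matrix and $\Omega$ the sum of the other entries. Since $U_k$ decodes $C$ from $X_k$, we have $H(A,B,X_k)=3-c_{kk}$. If $U_i$ requests $A$ and $U_j$ requests $B$ in the $k$th demand, then

$$\begin{aligned}
2M+R&\ge H(X_k)+H(Z_i\mid X_k)+H(Z_j\mid X_k)\\
&\ge H(X_k)+H(A\mid X_k)+c_{ik}+H(B\mid X_k)+c_{jk}\\
&\ge 3-c_{kk}+c_{ik}+c_{jk}.
\end{aligned}$$

For each $k$ there are two choices of $i$. The eight inequalities together give $16M+8R\ge24-2\Delta+\Omega$.

The chain rule gives $c_{kk}\le\sum_{j<k}c_{jk}+H(Z_k\mid A,B,Z_{[k-1]})$. As $k$ varies, the last terms add up to $H(Z_{[4]}\mid A,B)\le1$. So $\Delta$ exceeds the sum of the entries above the diagonal by at most 1. Reversing the order of the users gives the same for the entries below the diagonal. Hence $2\Delta\le2+\Omega$, and $16M+8R\ge22$. ∎

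### B. Case II: The $(2,4)$ cache network

The next bound is due to Tian [5].

**Lemma 2.** *Every achievable pair of the $(2,4)$ cache network satisfies $8M+6R\ge11$.*

*Proof.* Call the files $A,B$. Let $X_k$ be the broadcast when $U_k$ requests $B$ and the other users request $A$. Put $c_{jk}=H(Z_j\mid A,X_k)$ and define $\Delta,\Omega$ as before. For $j\ne k$,

$$M+R\ge H(Z_j,X_k)=H(A,X_k)+c_{jk}=2-c_{kk}+c_{jk}.$$

These twelve inequalities add up to $12M+12R\ge24-3\Delta+\Omega$. The chain rule again gives $2\Delta\le2+\Omega$, and (1) gives $\Delta\le4M$. Hence $16M+12R\ge22$. ∎

## III. The Lower Bounds

Let $2\le N\le K$, fix any scheme, and read user indices modulo $K$. For $k\in[K]$, let $X_k$ be the broadcast for the demand in which

- user $U_k$ requests $W_N$, and
- users $U_{k+1},\dots,U_{k+K-1}$ request $W_1,\dots,W_{N-1},W_1,\dots,W_{N-1},\dots$ in turn.

This demand lies in $\mathbf D$. A *block* for $k$ is a set of $N-1$ consecutive entries of the list $k+1,\dots,k+K-1$. The users of a block request each of $W_1,\dots,W_{N-1}$ exactly once.

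Put $V=W_{[N-1]}$ and

$$c_{jk}=H(Z_j\mid V,X_k),\qquad \Delta=\sum_{k}c_{kk},\qquad \Omega=\sum_k\sum_{j\ne k}c_{jk}.$$

The first lemma is a cut set bound that keeps a remainder for each cache.

**Lemma 3.** *For every $k\in[K]$ and every block $S$ for $k$,*

$$(N-1)M+R\ge N-c_{kk}+\sum_{j\in S}c_{jk}.$$

*Proof.* Let $j\in S$, and let $W_n$ be the file that $U_j$ requests. By (1) and (2), and because $W_n$ is part of $V$,

$$M\ge H(Z_j\mid X_k)=H(W_n\mid X_k)+H(Z_j\mid W_n,X_k)\ge H(W_n\mid X_k)+c_{jk}.$$

Summing over $j\in S$ and adding $R\ge H(X_k)$ gives

$$(N-1)M+R-\sum_{j\in S}c_{jk}\ \ge\ H(X_k)+\sum_{n=1}^{N-1}H(W_n\mid X_k)\ \ge\ H(V,X_k).$$

Since $Z_k$ and $X_k$ determine $W_N$, we have $H(V,X_k)+c_{kk}=H(V,X_k,Z_k)\ge N$. ∎

The second lemma bounds the diagonal of the matrix by its other entries.

**Lemma 4.** *The matrix $(c_{jk})$ satisfies $2\Delta\le2+\Omega$.*

*Proof.* Expanding by the chain rule and dropping some of the conditioning gives

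$$c_{kk}\le H(Z_{[k]}\mid V,X_k)\le\sum_{j<k}c_{jk}+H(Z_k\mid V,Z_{[k-1]}).$$

Sum over $k$. The last terms add up to $H(Z_{[K]}\mid V)$, which is at most $H(W_N)=1$ by (3). Therefore

$$\Delta\le1+\sum_k\sum_{j<k}c_{jk}.$$

The same computation with the caches in the order $Z_K,\dots,Z_1$ gives $\Delta\le1+\sum_k\sum_{j>k}c_{jk}$. Add the two inequalities. ∎

### A. Case I: $\lceil\frac{K+1}{2}\rceil\le N\le K$

**Theorem 1** ([4, Theorem 1]). *Let $\lceil\frac{K+1}{2}\rceil\le N\le K$. Every achievable pair of the $(N,K)$ cache network satisfies*

$$K(N-1)M+KR\ge KN-1.$$

*Proof.* If $N=1$, then $K=1$ and the claim is $R\ge0$. Let $N\ge2$. Since $K-1\le2(N-1)$, the first and last blocks for $k$ together contain every $j\ne k$. Thus

$$2K\big[(N-1)M+R\big]\overset{(a)}{\ge}2KN-2\Delta+\Omega\overset{(b)}{\ge}2KN-2,$$

where

- $(a)$ is the sum of Lemma 3 over these two blocks and all $k$, with repeated terms $c_{jk}\ge0$ dropped,
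- $(b)$ is Lemma 4. ∎

### B. Case II: $2\le N<\lceil\frac{K+1}{2}\rceil$

Here $K\ge2N$, so more than two blocks are needed to cover the list.

**Theorem 2.** *Let $2\le N<\lceil\frac{K+1}{2}\rceil$, and let $q\ge\frac{K-1}{N-1}$ be an integer. Every achievable pair of the $(N,K)$ cache network satisfies*

$$K(qN-2)M+qKR\ge qKN-2. \tag{4}$$

*Proof.* Note that $q>2$. For each $k$ choose $q$ blocks, with overlaps and repetitions allowed, that together contain every $j\ne k$. Then

$$\begin{aligned}
qK\big[(N-1)M+R\big]&\overset{(a)}{\ge}qKN-q\Delta+\Omega\\
&\overset{(b)}{\ge}qKN-2-(q-2)\Delta\\
&\overset{(c)}{\ge}qKN-2-(q-2)KM,
\end{aligned}$$

where

- $(a)$ is the sum of Lemma 3 over the chosen blocks and all $k$, with repeated terms $c_{jk}\ge0$ dropped,
- $(b)$ is Lemma 4,
- $(c)$ holds because $c_{kk}\le H(Z_k)\le M$.

Rearranging gives (4). ∎

**Remark 1.** The argument also covers vanishing error probability. Suppose that the entropy in (2) is only at most $\eta$, as Fano's inequality provides. Then Lemma 3 loses at most $N\eta$, and Lemma 4 is unchanged because it does not use decoding. Letting $\eta\to0$ gives both theorems.

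## IV. Comparison with Previous Bounds

Both theorems can be written as

$$R\ge N-NM+\frac2q\Big(M-\frac1K\Big), \tag{5}$$

with $q=2$ in Case I. The term $N-NM$ is the cut set bound of [1] for $N$ users. For $M>\frac1K$, a smaller $q$ gives a stronger bound.

In Case II the choice $q=K-2N+3$ is allowed, since $q(N-1)\ge(q-2)+2(N-1)=K-1$. With this choice, (4) divided by two is

$$\frac{K\big(N(K+3)-2(N^2+1)\big)}{2}M+\frac{K(K+3-2N)}{2}R\ge\frac{NK(K-2N+3)-2}{2},$$

which is [4, Theorem 2]. That theorem is also stated for $N=1$, but this case has to be excluded: the achievable pair $(M,R)=(1,0)$ violates it for every $K\ge2$.

| Lower bound | Case I | Case II |
|---|---|---|
| Vijith Kumar et al. [4] | $q=2$ | $q=2+(K-2N+1)$ |
| Theorems 1 and 2 | $q=2$ | $q=2+\big\lceil\frac{K-2N+1}{N-1}\big\rceil$ |

*Table II: The value of $q$ in (5), for $N\ge2$.*

Table II shows that our $q$ is strictly smaller exactly when $N\ge3$ and $K\ge2N+1$. For the $(3,7)$ network, for example, Theorem 2 gives $49M+21R\ge61$ in place of $35M+14R\ge41$.

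In Case I the lower bound meets the scheme of Gómez-Vilardebó, which gives the main theorem of [4].

**Theorem 3** ([4, Theorem 3]). *Let $N\ge2$ and $\lceil\frac{K+1}{2}\rceil\le N\le K$. Then*

$$R^*(M)=\frac{KN-1}{K}-(N-1)M\qquad\text{for }\ \frac1K\le M\le\frac{N}{K(N-1)}.$$

*Proof.* Theorem 1 gives the lower bound. For achievability we use the same published scheme as [4]. By [3, Corollary 1.1], for $N\le K$ and each $g\in[N]$ the pair

$$(M,R)=\Big(\frac{N}{Kg},\ N-\frac{N(N+1)}{K(g+1)}\Big)$$

is achievable. The values $g=N$ and $g=N-1$ give

$$\Big(\frac1K,\ N-\frac NK\Big)\qquad\text{and}\qquad\Big(\frac{N}{K(N-1)},\ N-\frac{N+1}{K}\Big). \tag{6}$$

These are the ends of the claimed segment, and memory sharing gives the points between them. The Appendix verifies both pairs directly. ∎

The scheme of [3] serves all demands, so Theorem 3 also holds for the worst case rate over all $N^K$ demands.

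**Remark 2.** Section III uses only the size bounds (1), the functional dependence (3), and the fact that $(Z_j,X_k)$ determines a file specified by $j-k \bmod K$. The variables $Z'_j=X_{-j}$ and $X'_k=Z_{-k}$ have the same properties, with $M$ and $R$ exchanged. Hence the proof of Theorem 1 also gives $KM+K(N-1)R\ge KN-1$ for $\lceil\frac{K+1}{2}\rceil\le N\le K$. This is the converse for large caches that was proved separately in [10, Theorem 2].

## V. Conclusions

For $\lceil\frac{K+1}{2}\rceil\le N\le K$, the converse of [4] follows from a cut set bound with remainders and two passes of the chain rule. The proof shows where the condition $K\le2N-1$ enters: it says that two blocks of $N-1$ users cover the $K-1$ users who do not request $W_N$. For $N\ge2$ and larger $K$, using more blocks gives Theorem 2. We do not determine the exact tradeoff in that range.

## Appendix: The Two Achievable Pairs

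For completeness we verify (6) for $2\le N\le K$ and $\mathbf d\in\mathbf D$. The constructions are those of [3], and the first pair was obtained earlier in [2].

Files are cut into equal parts, and sums are bitwise XORs. To *link* a nonempty group of parts, the server picks one of them as leader and broadcasts its sum with each other member. This takes one transmission fewer than the size of the group. A user who learns any member of a linked group learns all of it.

**First pair.** Cut $W_n$ into parts $W_n^k$ with $k\in[K]$, and let $U_k$ store $\bigoplus_nW_n^k$. The server links each of the $N$ groups $\{W_n^k:d_k=n\}$ and sends all other parts uncoded. User $U_k$ receives $W_n^k$ for every $n\ne d_k$, so it finds $W_{d_k}^k$ from its cache. It then knows all of $W_{d_k}$. The rate is $(KN-N)/K$.

**Second pair.** Cut $W_n$ into $K(N-1)$ parts $W_n^{k,m}$ with $k\in[K]$ and $m\in[N]\setminus\{n\}$. User $U_k$ stores the $N$ sums $Z_k^m=\bigoplus_{n\ne m}W_n^{k,m}$ for $m\in[N]$, so $M=\frac{N}{K(N-1)}$. The $N^2$ groups

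$$G_{n,m}=\{W_n^{k,m}:d_k=n\}\quad(m\ne n),\qquad G_{n,n}=\{W_n^{k,d_k}:d_k\ne n\}$$

are disjoint and nonempty. The server links each group. It sends uncoded the remaining parts, namely the $W_n^{k,m}$ with $d_k\notin\{n,m\}$. It also sends $\bigoplus_nY_n$, where $Y_n$ is the leader of $G_{n,n}$.

Suppose that $d_k=n$. For $m\ne n$, every term of $Z_k^m$ except $W_n^{k,m}$ has been sent uncoded, so $U_k$ learns $G_{n,m}$. The sum $Z_k^n$ has one term from each $G_{p,p}$ with $p\ne n$, and the links convert it into $\bigoplus_{p\ne n}Y_p$. Thus $U_k$ learns $Y_n$, then $G_{n,n}$, and so all of $W_n$. The rate is

$$\frac{KN(N-1)-N^2+1}{K(N-1)}=N-\frac{N+1}{K}.$$

## References

[1] M. A. Maddah-Ali and U. Niesen, "Fundamental limits of caching," *IEEE Trans. Inf. Theory*, vol. 60, no. 5, pp. 2856–2867, 2014.

[2] Z. Chen, P. Fan, and K. B. Letaief, "Fundamental limits of caching: Improved bounds for users with small buffers," *IET Commun.*, vol. 10, no. 17, pp. 2315–2318, 2016.

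[3] J. Gómez-Vilardebó, "Fundamental limits of caching: Improved rate-memory tradeoff with coded prefetching," *IEEE Trans. Commun.*, vol. 66, no. 10, pp. 4488–4497, 2018. Statement numbers refer to arXiv:1612.09071.

[4] Vijith Kumar K P, B. K. Rai, and T. Jacob, "The exact rate memory tradeoff for small caches with coded placement," arXiv:2102.04797, 2021.

[5] C. Tian, "Symmetry, outer bounds, and code constructions: A computer-aided investigation on the fundamental limits of caching," *Entropy*, vol. 20, no. 8, art. 603, 2018.

[6] A. Sengupta, R. Tandon, and T. C. Clancy, "Improved approximation of storage-rate tradeoff for caching via new outer bounds," in *Proc. IEEE ISIT*, 2015.

[7] Q. Yu, M. A. Maddah-Ali, and A. S. Avestimehr, "Characterizing the rate-memory tradeoff in cache networks within a factor of 2," *IEEE Trans. Inf. Theory*, vol. 65, no. 1, pp. 647–663, 2019.

[8] C.-Y. Wang, S. Saeedi Bidokhti, and M. Wigger, "Improved converses and gap results for coded caching," arXiv:1702.04834, 2017.

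[9] D. Tuninetti, "Hotplug coded caching: Uncoded versus row-wise coded placements," arXiv:2611.03045, 2026.

[10] Vijith Kumar K P, B. K. Rai, and T. Jacob, "The exact rate memory tradeoff for large caches with coded placement," arXiv:2101.09785, 2021.
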